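\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cT{\mathcal{T}}
\def\1{\mathbf{1}}
\def\eps{\epsilon}
\def\htheta{\hat\theta}
\def\dist{\mathrm{dist}}

\begin{document}

\title{Total Variation Classes Beyond Gaussian Noise: Sharp Minimax Rates,
and the Exact Risk of Linear Smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sadhanala, Wang and Tibshirani (2016) found, up to logarithmic factors, the
minimax risk for estimating a signal of bounded total variation on a
$d$-dimensional grid, $d\ge2$, in Gaussian noise. We remove the Gaussian
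assumption and lose no logarithms. We determine the minimax risk up to
constants under an arbitrary tail bound with finite variance, for each density
in a large regular family, and for every symmetric log-concave density. In the
last case the constants depend on $d$ alone. The risk is a sum of two terms,
one due to isolated spikes and one due to raised blocks. The $\ell_1$ ball used
in the Gaussian lower bound sees only the first term, and gives the wrong rate
for tails $\exp(-|x|^\alpha)$ exactly when $\alpha>d$. Under the canonical
scaling the rate for such tails is $n^{-1/d}(\log n)^{\max(1/\alpha,1/d)}$.
Polynomial tails change the power of $n$, and uniform noise removes the
logarithm. We also find the minimax linear risk, including its constant.
\end{abstract}

\section{Introduction}

Fix $d\ge2$, and take the grid graph on $\{1,\ldots,\ell\}^d$, with $\ell\ge2$,
$n=\ell^d$ nodes, and edge incidence matrix $D$. At the nodes we observe
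\begin{equation}
\label{eq:model}
y_i=\theta_i+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
where the errors are independent and have mean zero. The signal lies in the
total variation (TV) class
\[
\cT_d(C_n)=\{\theta\in\R^n:\|D\theta\|_1\le C_n\}.
\]
Minimax theory for this class has been built around Gaussian errors. Since the
class contains tall, narrow features, and since rare errors can imitate such
features, the variance of the errors cannot be expected to determine the
minimax rate. This paper identifies what does.

\paragraph{Noise models under consideration.}
In the {\it envelope model} we are given a random variable $Z\ge0$ with
$\E Z^2=\sigma^2\in(0,\infty)$, and we know only that
\[
\P(|\eps_i|>u)\le\P(Z>u)\qquad\text{for all $i$ and all $u\ge0$}.
\]
The errors need not be symmetric or identically distributed. Bounded,
sub-Gaussian and sub-exponential errors are special cases. In the {\it density
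model} the errors are i.i.d.\ copies of a variable $\eps$ with a known,
symmetric, unimodal density $f$ and variance $\sigma^2$. In this model we put
$Z=|\eps|$.

\paragraph{Notation.}
We write $R_Z$ and $R_f$ for the minimax risk
\[
\inf_{\htheta}\ \sup\ \frac1n\E\|\htheta-\theta\|_2^2
\]
in the two models. The supremum is over $\theta\in\cT_d(C_n)$, and for $R_Z$
also over the permitted error laws. Restricting $R_f$ to estimators
$\htheta=Sy$ gives $R_{\mathrm{lin}}$, which depends on $f$ only through
$\sigma$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only
on $d$, unless we say otherwise. Minima and maxima are written $\wedge$ and
$\vee$. Except in Theorem~\ref{thm:linear}, we assume
\[
\sigma\le C_n\le\sigma n .
\]
Below this range the sample mean has risk $O(\sigma^2/n)$. Above it, our lower
bounds and monotonicity in $C_n$ show that $\htheta=y$ is rate optimal.

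\paragraph{Review: Gaussian noise.}
Sadhanala, Wang and Tibshirani \cite{swt} inscribed an $\ell_1$ ball of radius
$C_n/(2d)$ in $\cT_d(C_n)$. Their Theorems 2 and 3 give, for Gaussian $f$,
\begin{equation}
\label{eq:swt}
R_f\gtrsim\frac{C_n}{n}\Big(C_n\wedge\sigma\sqrt{\log(e+\sigma n/C_n)}\Big),
\qquad
R_{\mathrm{lin}}\ge\frac{\sigma^2C_n^2}{C_n^2+4d^2\sigma^2n}.
\end{equation}
TV denoising attains the first bound up to logarithms, by H\"utter and Rigollet
\cite{hr}. Later work covers higher orders of smoothness \cite{swht}, the white
noise model \cite{alm}, and finer properties of the planar TV denoiser
\cite{cg,zhang}. In the Gaussian case the logarithmic gap can be closed by
combining Haar thresholding with the weak-$\ell_1$ estimate of Cohen, DeVore,
Petrushev and Xu \cite{cdpx}, and we claim no novelty for that case.

\paragraph{Review: non-Gaussian noise.}
Upper bounds for trend filtering on grids with sub-exponential errors appear in
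\cite{sbsm}. Quantile versions of TV denoising tolerate very heavy tails
\cite{mc}, but their guarantees use a Huber-type loss, which discounts large
errors. For the sequence model, the effect of the tails on thresholding is
studied in \cite{ah}, and minimax rates for sparse vectors over classes of
noise laws are found in \cite{ccnt}. These last two papers are the closest
precedents for our spike term. We know of no earlier sharp rates over
$\cT_d(C_n)$ in squared error for the non-Gaussian laws treated here.

\section{Summary of results}

\paragraph{A minimax theorem for general noise.}
Section~\ref{sec:main} replaces both inequalities in \eqref{eq:swt} by
two-sided statements.

\begin{itemize}
\item For every envelope, $nR_Z\asymp\Phi+C_n\tau_Z$, where $\Phi$ and $\tau_Z$
are explicit functionals of the tail (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). The constant in the lower bound depends on the shape of
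the tail. The same rate holds for each single density with a regular tail. The
Gaussian density is one of these, so the first bound in \eqref{eq:swt} is a
special case.

\item For every symmetric log-concave density, $nR_f\asymp\Phi+C_n\tau_f$,
uniformly in $f$, where $\tau_f$ is defined through a clipped Kullback--Leibler
divergence (Theorem~\ref{thm:lc}). This includes compactly supported densities,
for which knowing the law can improve the rate.

\item The second bound in \eqref{eq:swt} is an equality up to an additive
$O(\sigma^2n^{-1/d})$ (Theorem~\ref{thm:linear}).
\end{itemize}

Table~\ref{tab:rates} lists some consequences.

\begin{table}[htb]
\centering
\renewcommand\arraystretch{1.35}
\begin{tabular}{ll}
\toprule
Noise & Minimax rate\\
\midrule
$\P(Z>u)\asymp u^{-p}$, $p>2$; or Student's $t_p$ density
 & $n^{-\frac{p-2}{d(p-1)}}$\\
$-\log\P(Z>u)\asymp u^\alpha$; or $f\propto\exp(-|x|^\alpha)$, $\alpha>0$
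 & $n^{-1/d}(\log n)^{\frac1\alpha\vee\frac1d}$\\
bounded, with unknown law & $n^{-1/d}(\log n)^{1/d}$\\
$f\propto(1-x^2)^\beta$ on $(-1,1)$, $\beta>d-1$
 & $n^{-1/d}(\log n)^{\frac{\beta+1-d}{d(\beta-1)}}$\\
$f\propto(1-x^2)^\beta$ on $(-1,1)$, $0\le\beta\le d-1$ & $n^{-1/d}$\\
\bottomrule
\end{tabular}
\caption{\small\it Rates for fixed noise under the canonical scaling
$C_n\asymp n^{1-1/d}$ of \cite{swt}. Tail conditions refer to $u\to\infty$.}
\label{tab:rates}
\end{table}

\paragraph{Sources of the techniques.}
Our estimator reconciles confidence intervals from nested cubes. It is a
variant of Lepski's method \cite{lms,gn}. The intervals come from the median of
means \cite{ny}, or from clipped likelihood ratios \cite{huber} combined with a
test that is robust in Hellinger distance, in the manner of Le Cam and Birg\'e
(see \cite{birge}). A theorem of Cohen, Dahmen, Daubechies and DeVore
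\cite{cddd} lets us add the errors over scales without a logarithm. In the
plane we supplement it by a count of branching cubes, in the spirit of the tree
arguments in \cite{cdpx}. The lower bounds use sparse product priors, as in
\cite{dj}. Windows of logarithmic size, which dominate for light tails, are
familiar from the Erd\H{o}s--R\'enyi law \cite{er}.

\section{Analysis over TV classes}
\label{sec:main}

\subsection{Spikes and blocks}

The {\it spike term} weighs the spikes that a threshold $t$ would erase against
the errors that it would let through:
\begin{equation}
\label{eq:phi}
\Phi=\inf_{t\ge0}\Big\{C_nt+n\,\E\big[X^2\1\{X>t\}\big]\Big\},
\qquad\text{where } X=Z\wedge C_n .
\end{equation}

A cube of $K$ nodes raised to height $a$ has squared norm $a^2K$, and TV at
most $2daK^{1-1/d}$. If it goes unnoticed, it therefore causes an error of
order $aK^{1/d}$ per unit of TV. We call a pair of real numbers $(a,K)$
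{\it affordable} if
\[
a>0,\qquad 1\le K\le\sigma n/C_n,\qquad 4d\,aK^{1-1/d}\le C_n .
\]
The amount of log-likelihood needed to notice such a cube will be measured by
\[
L_K=\log\Big(e+\frac{\sigma n}{C_nK}\Big),\qquad L=L_1 .
\]

\subsection{Minimax rates under a tail bound}

Let $V(a)=1-\log\P(Z\vee\sigma\ge a)\in[1,\infty]$, and define
\begin{equation}
\label{eq:tauZ}
\tau_Z=\sup\big\{aK^{1/d}:(a,K)\text{ affordable},\ KV(a)\le L\big\}.
\end{equation}
We begin with the upper bound. All proofs are deferred to the appendix.

\begin{theorem}
\label{thm:upper}
For every envelope $Z$, and a constant $c$ that depends only on $d$,
\[
R_Z\le c\,\frac{\Phi+C_n\tau_Z}{n}.
\]
\end{theorem}

Call a bounded, symmetric, unimodal density {\it regular} if there is a
$B<\infty$ such that, for all $x\ge\sigma$,
\begin{equation}
\label{eq:regular}
\P(|\eps|>x)\le Bxf(x)
\qquad\text{and}\qquad
\P(|\eps|>2x)\ge\P(|\eps|>x)^B .
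\end{equation}
The Gaussian, Laplace, logistic and Student $t_p$ ($p>2$) densities are
regular, as is $f\propto\exp(-|x|^\alpha)$ for each $\alpha>0$.

\begin{theorem}
\label{thm:lower}
For every envelope $Z$, and a constant $c>0$ that depends only on $d$ and the
law of $Z/\sigma$,
\[
R_Z\ge c\,\frac{\Phi+C_n\tau_Z}{n}.
\]
For every regular density $f$, the same lower bound holds for $R_f$.
\end{theorem}

\begin{remark}
Since $R_f\le R_Z$, the two theorems determine $R_f$ for regular $f$. For
Gaussian noise $V(a)\asymp1+a^2/\sigma^2$, and both $\Phi/C_n$ and $\tau_Z$ are
of order $C_n\wedge\sigma\sqrt L$. This gives the first bound in
\eqref{eq:swt}, together with its converse.
\end{remark}

\begin{remark}
\label{rem:l1}
Over the $\ell_1$ ball of radius $C_n$, soft thresholding at $t$ errs by at
most $(|\theta_i|\wedge2t)+(|\eps_i|-t)_+$ at node $i$. Clipping the result to
$[-C_n,C_n]$, or using the zero estimator when $t\ge C_n$, gives risk
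$O(\Phi/n)$. So no argument based on an inscribed $\ell_1$ ball can prove
Theorem~\ref{thm:lower} when $C_n\tau_Z\gg\Phi$.
\end{remark}

\subsection{Minimax rates for log-concave noise}

If a known density has compact support, one observation outside the support
reveals a shift, and the block term changes. For $\lambda\ge1$, let
$[x]_\lambda=(-\lambda)\vee(x\wedge\lambda)$, and define
\begin{gather}
\Delta_\lambda(a)=\E\Big[\log\frac{f(\eps)}{f(\eps+a)}\Big]_\lambda,\nonumber\\
\label{eq:tauf}
\tau_f=\sup\big\{aK^{1/d}:(a,K)\text{ affordable},\
16K\Delta_{L_K}(a)\le L_K\big\}.
\end{gather}

\begin{theorem}
\label{thm:lc}
There are constants $c_1,c_2>0$, depending only on $d$, such that for every
symmetric log-concave density $f$,
\[
c_1\,\frac{\Phi+C_n\tau_f}{n}\le R_f\le c_2\,\frac{\Phi+C_n\tau_f}{n}.
\]
\end{theorem}

\begin{remark}
The density may be discontinuous, may have infinite Fisher information, and may
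change with $n$.
\end{remark}

\subsection{The minimax linear risk}

In \cite{swt}, the lower bound on $R_{\mathrm{lin}}$ is matched up to a
constant when $d\ge3$, and up to a factor $\log n$ when $d=2$. That lower bound
in fact has the correct leading constant.

\begin{theorem}
\label{thm:linear}
For all $C_n>0$, and a constant $c$ that depends only on $d$,
\[
0\le R_{\mathrm{lin}}-\frac{\sigma^2C_n^2}{C_n^2+4d^2\sigma^2n}
\le c\,\sigma^2n^{-1/d}.
\]
\end{theorem}

\begin{remark}
The remainder is of smaller order as $n\to\infty$ whenever
$C_n^2/\sigma^2\gg n^{1-1/d}$, which includes the canonical scaling. For
instance, if $d=2$ and $C_n=\kappa\sigma\sqrt n$, then
$R_{\mathrm{lin}}\to\sigma^2\kappa^2/(\kappa^2+16)$.
\end{remark}

\section{Phase transitions in the noise}

\begin{corollary}
\label{cor:table}
The rates in Table~\ref{tab:rates} hold as $n\to\infty$, up to constants that
do not depend on $n$.
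\end{corollary}

For tails $\exp(-|x|^\alpha)$, there is a transition at $\alpha=d$. Below it
the rate is set by single spikes of height about $(\log n)^{1/\alpha}$. Above
it the rate is set by cubes of about $\log n$ nodes and constant height.
Gaussian noise has $\alpha=2\le d$. This explains why an $\ell_1$ ball suffices
in \cite{swt}, and shows that the plane is the borderline case.

For the densities $(1-x^2)^\beta$, there is a transition at $\beta=d-1$. When
$d\ge3$, the exponent of the logarithm then rises continuously from $0$ towards
$1/d$. When $d=2$ it jumps, from $0$ at $\beta=1$ to $1/2$ at every $\beta>1$.

Linear smoothers show neither transition. By Theorem~\ref{thm:linear}, their
minimax risk is of constant order in every row of the table.

\section{Discussion}

The minimax risk over a TV class in $d\ge2$ dimensions is governed by how well
the noise can imitate a spike or a raised cube. Several questions remain. Our
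estimators are tuned using $C_n$ and $Z$ or $f$, and we have not addressed
adaptation. We have not determined for which laws TV denoising itself attains
these rates. For a known law that is neither regular nor symmetric log-concave,
Theorem~\ref{thm:upper} still applies, but it need not be sharp.

\appendix

\section{Proofs}

By scaling we take $\sigma=1$, and we write $C=C_n$. The proofs follow the order
of the statements, and use the lemmas of Appendix~\ref{app:utility}.

\paragraph{Conventions.}
For a cube $Q$ of nodes, let $\bar\theta_Q,\bar y_Q,\bar\eps_Q$ denote averages
over $Q$. Let $\nu(Q)$ be the TV of $\theta$ over the edges inside $Q$, and let
$\omega_Q=|Q|^{-1}\sum_{i\in Q}|\theta_i-\bar\theta_Q|$. If $Q$ has side $b$,
then
\begin{equation}
\label{eq:poincare}
|Q|\,\omega_Q\le\frac b2\,\nu(Q),
\qquad
\sum_{i\in Q}(\theta_i-\bar\theta_Q)^2\lesssim\nu(Q)^2 .
\end{equation}
For the first inequality, join each ordered pair of nodes by the path that
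changes the coordinates in order. An edge lies on at most $b^{d+1}/2$ of these
paths. The second is the Poincar\'e--Sobolev inequality for the piecewise
constant extension of $\theta$, followed by
$\|\cdot\|_2\le\|\cdot\|_{d/(d-1)}$.

For the upper bounds in Theorems~\ref{thm:upper} and~\ref{thm:lc}, we cover the
grid by $2^d$ cubes of side $2^J$, where $J=\lfloor\log_2\ell\rfloor$. It
suffices to estimate $\theta$ on one of them, which we call the root. Its
dyadic subcubes of side $2^j$ have {\it level} $j$. Set
\[
w_Q=\omega_Q\quad(d\ge3),
\qquad
w_Q=\omega_Q+2^{-j}\nu_2(Q)\quad(d=2),
\]
where $\nu_2(Q)$ is the second largest value of $\nu$ among the four children
of $Q$, and $\nu_2=0$ at level $0$.

Given $t\ge1$, put $a_j=t2^{-j}$. A cube of level $j$ is {\it flat} if
$\omega_Q\le2^{-d-4}a_j$. The level $j$ is {\it active} if
\[
j\ge8,\qquad 2^{jd}\le n/C,\qquad t2^{j(d-2)}\le2^{d+3}C .
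\]
Since $4d\cdot2^{d+3}\le2^{8(d-1)}$, at an active level $j$,
\begin{equation}
\label{eq:star}
\big(2^{-8}t\,(K')^{-1/d},\,K'\big)\ \text{ is affordable for all }
1\le K'\le2^{(j-8)d}.
\end{equation}
Each of these pairs has $a(K')^{1/d}=2^{-8}t$. So they violate the inequality
in \eqref{eq:tauZ} if $t>2^8\tau_Z$, and the inequality in \eqref{eq:tauf} if
$t>2^8\tau_f$.

\subsection{Proof of Theorem \ref{thm:upper} (upper bound under a tail bound)}

The pair $(1/(4d),1)$ shows that $\tau_Z\ge1/(4d)$. If $L<2^{8d}$, then
$n\lesssim C$, and $\htheta=y$ suffices. Assume that $L\ge2^{8d}$, and fix
$t\ge1\vee2^9\tau_Z$. We construct the intervals required by
Lemma~\ref{lem:intervals}.

Let $Q$ have active level $j$, and let $K=|Q|$. Let $g$ be the largest power of
two not exceeding $K\wedge2L$, so that $g\ge2^{8d}$. Split $Q$ into $g$ groups
of equal size, and let $\hat m$ be a median of the group averages of $y$. Set
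\[
I_Q=[\hat m-Aa_j,\ \hat m+Aa_j],\qquad A=4e^8 .
\]
Condition \eqref{eq:width} is immediate.

Let $p(u)$ be the largest probability, over the groups, that the average error
exceeds $u$ in absolute value. Chebyshev's inequality gives $p(u)\le v/u^2$,
where $v=g/K$. We claim that
\begin{equation}
\label{eq:group}
16\,p(Aa_j)\le e^{-16L/g}.
\end{equation}
If $K\le2L$, the groups are single nodes. Taking $K'=2^{-8d}K$ in
\eqref{eq:star} gives $V(a_j)>2^{8d}L/K$. As $L/K\ge1/2$, this yields
$V(a_j)-1\ge16L/K+\log16$, which proves \eqref{eq:group}. If $K>2L$, take
$K'=2^{-8d}\cdot2L\in[1,L]$ in \eqref{eq:star}. This gives
$V(t(2L)^{-1/d})>1$, so that $t>(2L)^{1/d}$. Hence
$a_j>(2L/K)^{1/d}\ge\sqrt v$, and $16p(Aa_j)\le e^{-16}$. Since $g>L$, this
again proves \eqref{eq:group}.

By Markov's inequality, fewer than $g/4$ groups have a signal average farther
than $4\omega_Q$ from $\bar\theta_Q$. Therefore
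$|\hat m-\bar\theta_Q|\le4\omega_Q+N$, where $N$ is the $(g/4)$th largest
absolute average error. For $u\ge Aa_j$, a union bound and \eqref{eq:group}
give
\[
\P(N>u)\le2^gp(u)^{g/4}=(16p(u))^{g/4}\le e^{-2L}\,(1\wedge16v/u^2)^2 .
\]
Integrating, $\E(N-Aa_j)_+^2\le32ve^{-2L}$. Now
$\dist(\bar\theta_Q,I_Q)\le4\omega_Q+(N-Aa_j)_+$ and $v\le2L\cdot4^{-j}$. So
\eqref{eq:miss} holds on flat cubes with $\delta_j=2^{-j}\sqrt L\,e^{-L}$, and
$\sum_j\delta_j\lesssim e^{-L/2}\le\sqrt{C/n}$.

Apply Lemma~\ref{lem:intervals} with $t=1\vee2^9\tau_Z\vee s$, and take the
infimum over $s\ge0$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:lower} (lower bounds)}
\label{app:lower}

In this subsection constants may depend on the law of $Z$. Treating $t\ge1/2$
and $t<1/2$ separately in \eqref{eq:phi}, we have
\begin{equation}
\label{eq:base}
\Phi\ge\tfrac14\,C\,\P(Z\ge1/2)\gtrsim C .
\end{equation}

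\paragraph{Spikes.}
There is a random variable $Y$ with
\[
0\le Y\le X,\qquad n\E Y\le C,\qquad \Phi\le2n\E Y^2 .
\]
Indeed, if $n\E X\le C$, take $Y=X$. Otherwise choose $t$ and an event $A$,
randomizing at an atom if necessary, so that
$\{X>t\}\subseteq A\subseteq\{X\ge t\}$ and $Y=X\1_A$ has mean $C/n$. Each of
the two terms in \eqref{eq:phi} is then at most $n\E Y^2$.

Let $\kappa=1/(8d)$. A spike of height at most $\kappa Y$ has TV at most $Y/4$,
so Lemma~\ref{lem:product} applies to independent such spikes at all the nodes.

In the envelope model, toss a fair coin at each node. On heads, the signal is
$\kappa Y$ with a random sign, and the error is zero. On tails, the signal is
zero, and the error is distributed as $\kappa Y$ with a random sign. The
observation is independent of the coin, so the Bayes risk at the node is
$\kappa^2\E Y^2/4$. Hence $nR_Z\gtrsim\Phi$.

In the density model, first use spikes of height $a=1/(4d)$, each present with
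probability $p=C/(2n)\le1/2$. The Bayes risk at a node is at least
\[
\frac{a^2p}{2}\int f(y)\wedge f(y-a)\,dy=\frac{a^2p}{2}\,\P(|\eps|>a/2),
\]
and so $nR_f\gtrsim C$. Next let the signal at a node be $0$ or $\kappa YU$,
with equal probabilities, where $U$ is independent and uniform on $[1/2,1]$. By
the first condition in \eqref{eq:regular}, the density $g$ of $\kappa YU$ on
$(0,\infty)$ satisfies
\[
g(u)\le\frac2u\,\P(|\eps|\ge u/\kappa)\le\frac{2B}\kappa\,f(u/\kappa),
\qquad u\ge4 .
\]
On the set $H=\{(u,y):u\ge4,\ |y-u|\le2\}$ we have $0<y\le u/\kappa$. Hence
$\int\1_H\,g(u)f(y-u)\,du\le(2B/\kappa)f(y)$ for every $y$. The Bayes risk of
any rule $\delta$ is therefore at least a constant times
\[
\iint_H\big(\delta(y)^2+(\delta(y)-u)^2\big)\,g(u)f(y-u)\,du\,dy
\ge\frac38\int_4^\infty u^2g(u)\,du
\ge\frac38\Big(\frac{\kappa^2}4\E Y^2-4\kappa\E Y\Big),
\]
where we used $\P(|\eps|\le2)\ge3/4$. Thus $nR_f+C\gtrsim\Phi$, and so
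$nR_f\gtrsim\Phi$. This argument uses only the first condition in
\eqref{eq:regular}, and its constant depends only on $d$, $B$ and a lower bound
for $\P(|\eps|\ge1/2)$.

\paragraph{Blocks.}
Let $(a,K)$ be affordable with $KV(a)\le L$, and let $K_0$ be a large constant.
We must bound $nR_Z$, or $nR_f$, from below by a multiple of $CaK^{1/d}$.

Suppose that $K\le K_0$. It suffices to show $\Phi\gtrsim Ca$. For $a\le1$ this
is \eqref{eq:base}. For $a>1$, we have $a\le C$ and
$\P(Z\ge a)\ge e^{-L}\ge C/(4n)$. The expression minimized in \eqref{eq:phi} is
then at least $Ca$ for $t\ge a$, and at least $Ca^2/4$ for $t<a$.

Suppose that $K>K_0$, and let $K'=K/K_0$. The pair $(a,K')$ is affordable, and
$L_{K'}\ge L-\log K'\ge L/2$ because $K'\le L$. By the spike bound and
\eqref{eq:base}, we may assume that $a(K')^{1/d}\ge2^d$. It remains to verify
the hypothesis of Lemma~\ref{lem:block} for $(a,K')$.

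In the envelope model, let $\pi=\P(Z\ge a)$, so that
$\log(2/\pi)\lesssim V(a)$. Under $P_0$, let the errors be $a$ or $-a$ with
probability $\pi/2$ each, and zero otherwise. Under $P_1$, let them be zero.
Under $P_1$ the log-likelihood ratio is at most $K'\log(2/\pi)$, which is at
most $L/2$ for $K_0$ large.

For a regular density, write $\bar F(x)=\P(|\eps|>x)$, and let
$x=|\eps|\vee a\vee1$. By unimodality, \eqref{eq:regular}, and the bound
$\bar F(x)\le1/x$,
\[
f(\eps+a)\ge f(2x)\ge\frac{\bar F(x)^B}{2Bx}\ge\frac{\bar F(x)^{B+1}}{2B}.
\]
Since $f$ is bounded and $-\E\log\bar F(|\eps|)=1$, it follows that
$\Delta_\lambda(a)\lesssim V(a)$ for all $\lambda$. Thus
$16K'\Delta_{L_{K'}}(a)\le L_{K'}$ for $K_0$ large. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:lc} (log-concave noise)}

We use three standard properties of a symmetric log-concave density of variance
one: $12^{-1/2}\le f(0)\le2^{-1/2}$, the hazard rate is nondecreasing, and the
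twelfth moment is bounded by a universal constant. The first two give
$\P(|\eps|\ge1/2)\ge1/4$ and $\P(|\eps|>x)\le4f(x)$ for $x\ge0$. The third,
with the Marcinkiewicz--Zygmund inequality, gives
\begin{equation}
\label{eq:moment}
\|\bar\eps_Q\|_{L^{12}}\lesssim|Q|^{-1/2}.
\end{equation}

\paragraph{Lower bound.}
The spike argument of Appendix~\ref{app:lower} gives
$nR_f\gtrsim\Phi\gtrsim C$, with constants that now depend only on $d$. This
covers the pairs in \eqref{eq:tauf} with $aK^{1/d}<2^d$.
Lemma~\ref{lem:block} covers the others.

\paragraph{Upper bound: the intervals.}
Fix $t\ge1\vee2^9\tau_f$, and let $Q$ have active level $j$. Its children have
$K=2^{(j-1)d}$ nodes each. For $8\le k\le j$, let $\lambda_k=L_{K'}$ with
$K'=2^{(k-8)d}$. By \eqref{eq:star}, $16K'\Delta_{\lambda_k}(a_k)>\lambda_k$.
Hence
\begin{equation}
\label{eq:signal}
K\Delta_{\lambda_k}(a_k)\ge64\cdot2^{(j-k)d}\lambda_k,
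\qquad
e^{-\lambda_k}\le C|Q|/n .
\end{equation}
Say that $k$ is {\it certified} if the $(a_k,\lambda_k)$ test of
Lemma~\ref{lem:test} is passed by the data $y_i-\bar y_Q+3a_k$ on at least two
children, and by the data $\bar y_Q-y_i+3a_k$ on at least two children. Let
\[
I_Q=[\bar y_Q-4a_k,\ \bar y_Q+4a_k]
\]
for the largest certified $k$, and let $I_Q=\R$ if there is none. From now on
$Q$ is flat, and $u_i=\theta_i-\bar\theta_Q$.

\paragraph{Upper bound: length.}
On each child, the average of $|u_i|$ is at most $2^d\omega_Q\le a_k/16$. If
$|\bar\eps_Q|\le a_k$, the two data vectors are coordinatewise at least
$\pm(u_i+\eps_i)+2a_k$, respectively. The test is monotone, so
Lemma~\ref{lem:test}(a), \eqref{eq:signal} and \eqref{eq:moment} give
\[
\P(k\text{ is not certified})
\le\P(|\bar\eps_Q|>a_k)+8\exp(-4\cdot2^{(j-k)d})\lesssim2^{-12(j-k)} .
\]
Since $t=2^8a_8$, we also have
\[
(|I_Q|\wedge t)^2\lesssim a_j^2+\sum_{k=8}^ja_k^2\,\1\{k\text{ is not certified}\}.
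\]
Taking expectations proves \eqref{eq:width}.

\paragraph{Upper bound: coverage.}
We claim that
\begin{equation}
\label{eq:fail}
\P(\bar\theta_Q\notin I_Q)\lesssim(C|Q|/n)^2+(1\wedge w_Q/a_j)^{3/2}.
\end{equation}
On this event, $|\bar\eps_Q|>4a_k$ for some certified $k$. By monotonicity, one
of the two vectors $\pm(u_i+\eps_i)-a_k$ then passes the test on two children.
For a given $k$, sign and child $Q'$, Lemma~\ref{lem:test}(b) and
\eqref{eq:signal} bound the probability of passing by a constant times
\[
\exp(-2\cdot2^{(j-k)d}\lambda_k)+\phi_k(Q')^{3/4},
\qquad
\phi_k(Q')=\frac1{Ka_k^2}\sum_{i\in Q'}u_i^2\,\1\{|u_i|>a_k\}.
\]
The exponential terms sum over $k$ to $O((C|Q|/n)^2)$.

Let $d=2$. Of any two children, at least one has $\nu(Q')\le\nu_2(Q)$, so the
union bound need only run over such children. For them, \eqref{eq:poincare} and
$|\bar\theta_{Q'}-\bar\theta_Q|\le4\omega_Q$ give
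$\phi_k(Q')\lesssim(w_Q/a_k)^2$. Summing over $k\le j$ proves \eqref{eq:fail}.

Let $d\ge3$. If $\omega_Q\le a_j/|Q|$, then $\max_i|u_i|\le a_j$, and every
$\phi_k(Q')$ is zero. Otherwise, \eqref{eq:moment} and $a_j\ge|Q|^{-1/3}$ give
\[
\P(\bar\theta_Q\notin I_Q)\le\P(|\bar\eps_Q|>a_j)\lesssim|Q|^{-2}
\le(\omega_Q/a_j)^{3/2}.
\]
So \eqref{eq:fail} holds in every dimension.

Now $\dist(\bar\theta_Q,I_Q)\le|\bar\eps_Q|\1\{\bar\theta_Q\notin I_Q\}$. By
H\"older's inequality, its $L^2$ norm is at most
$\|\bar\eps_Q\|_{L^{12}}\,\P(\bar\theta_Q\notin I_Q)^{5/12}$. As
$|Q|^{-1/2}\le a_j$, this proves \eqref{eq:miss} with
\[
\delta_j=2^{-jd/2}(C2^{jd}/n)^{5/6}=\sqrt{C/n}\,(C2^{jd}/n)^{1/3}.
\]
These sum over the active levels to $O(\sqrt{C/n})$. Apply
Lemma~\ref{lem:intervals} with $t=1\vee2^9\tau_f\vee s$, take the infimum over
$s\ge0$, and recall that $C\lesssim\Phi$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:linear} (minimax linear risk)}

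The lower bound is \eqref{eq:swt}. For the upper bound, we construct an
orthogonal projection $P$, of rank $O(n^{1-1/d})$, such that
\begin{equation}
\label{eq:whitney}
\|(I-P)\theta\|_2\le\frac{\|D\theta\|_1}{2d}\qquad\text{for all }\theta .
\end{equation}
Given this, let $r=C/(2d)$ and $\alpha=r^2/(n+r^2)$. The smoother
$Py+\alpha(I-P)y$ has expected squared error at most
\[
\mathrm{rank}(P)+\alpha^2n+(1-\alpha)^2r^2=\mathrm{rank}(P)+\frac{nr^2}{n+r^2},
\]
and dividing by $n$ proves the theorem.

We use a Whitney decomposition. Let $\Gamma$ be the set of nodes with some
coordinate equal to $1$ or $\ell$, and measure distances in the sup norm. Call
a dyadic cube of $\mathbb Z^d$ admissible if it lies in the grid, and either is
a single node or has side at most $\dist(Q,\Gamma)/(4d^2)$. The maximal
admissible cubes partition the grid. Let $P$ average over these cells. A cell
of side $2^j$ has an inadmissible parent, so it lies within distance $O(2^j)$
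of $\Gamma$. There are thus $O(\ell^{d-1}2^{j(1-d)})$ such cells, and
$\mathrm{rank}(P)\lesssim\ell^{d-1}$.

Since $P$ fixes constants, the coarea formula reduces \eqref{eq:whitney} to the
case $\theta=\1_S$. We may also assume that both $S$ and $S^c$ are connected.
To see this, split $S$ into its components, and then split the complement of
each component in the same way. The number of cut edges is additive at both
steps. Let $m=\|D\1_S\|_1\ge1$.

If $S$ avoids $\Gamma$, the edge isoperimetric inequality in $\mathbb Z^d$
gives $m\ge2d|S|^{1-1/d}\ge2d\|\1_S\|_2$, which proves \eqref{eq:whitney}. The
same argument applies if $S^c$ avoids $\Gamma$.

Otherwise $\Gamma$, which is connected, contains a cut edge. The projections of
$S$ and $S^c$ on a coordinate axis are intervals. They share at most $m$
points, because the slice of the grid over a shared point contains a cut edge.
The endpoints of every cut edge project to within distance $1$ of both
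intervals. So these endpoints form a set of diameter at most $m+1\le2m$, and
they all lie within $2m$ of $\Gamma$. A cell that meets both $S$ and $S^c$
therefore has side at most $m/(2d^2)$. By \eqref{eq:poincare},
\[
\|(I-P)\1_S\|_2^2\le\|(I-P)\1_S\|_1\le\frac{m}{4d^2}\cdot m ,
\]
which is \eqref{eq:whitney}. \hfill\qedsymbol

\subsection{Proof of Corollary \ref{cor:table} (rates under the canonical scaling)}

Let $\eta=C/n\asymp n^{-1/d}$, so that $L\asymp\log n$. Pairs $(a,K)$ with
$K\ge1$ and both entries at most polylogarithmic in $n$ are affordable for
large $n$, and have $L_K\asymp L$.

For polynomial tails, the infimum in \eqref{eq:phi} is reached, up to
constants, at $t\asymp\eta^{-1/(p-1)}=o(C)$. This gives
$\Phi/n\asymp\eta^{(p-2)/(p-1)}$. Also $\tau_Z\lesssim\eta^{-1/p}L^{1/d}=o(t)$.

For tails of order $\alpha$, we have $\Phi\asymp CL^{1/\alpha}$, and $\tau_Z$
is of the order of
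$\sup_{1\le K\le L}K^{1/d}(L/K)^{1/\alpha}=L^{1/\alpha\vee1/d}$. For a bounded
envelope, $\Phi\asymp C$ and $\tau_Z\asymp L^{1/d}$.

For $f\propto(1-x^2)^\beta$ we keep the original scale. Again $\Phi\asymp C$.
If $a\ge2$, then $\Delta_\lambda(a)=\lambda$, so only $a<2$ occurs in
\eqref{eq:tauf}. For such $a$, the region $y>1$ in \eqref{eq:delta} gives
$\Delta_\lambda(a)\gtrsim\lambda a^{\beta+1}$. The pairs in \eqref{eq:tauf}
therefore have $K\lesssim a^{-\beta-1}$, and $\tau_f\lesssim1$ when
$\beta\le d-1$.

When $\beta>d-1\ge1$, the Fisher information is finite, so
$\Delta_1(a)\asymp a^2$ by \eqref{eq:hell}. Moreover,
\[
\Delta_1(a)\le\Delta_\lambda(a)\le\Delta_1(a)+\lambda\,\P\big(f(\eps)>ef(\eps+a)\big),
\]
and the last event forces $1-\eps\lesssim a$. Thus
$\Delta_\lambda(a)\asymp a^2+\lambda a^{\beta+1}$, and
\[
\tau_f\asymp\sup_{0<a\le1}a\,\big(La^{-2}\wedge a^{-\beta-1}\big)^{1/d}
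=L^{\frac{\beta+1-d}{d(\beta-1)}},
\]
with the supremum attained at $a=L^{-1/(\beta-1)}$. \hfill\qedsymbol

\section{Utility lemmas used in the proofs of Theorems
\ref{thm:upper}--\ref{thm:lc}}
\label{app:utility}

\subsection{Combining the scales}

We use the following result of Cohen, Dahmen, Daubechies and DeVore
\cite[Theorems 3.1 and 4.1]{cddd}. For $g\in BV(\R^d)$ and a dyadic cube $Q$,
let $W_Q=|Q|^{-1-1/d}\int_Q\int_Q|g(x)-g(x')|\,dx\,dx'$. If $\gamma<1-1/d$,
then for all $s>0$,
\begin{equation}
\label{eq:cddd}
\sum_{Q:\,W_Q>s|Q|^\gamma}|Q|^\gamma\le c(d,\gamma)\,\frac{|g|_{BV}}{s}.
\end{equation}
(The statements for $W^{1,1}$ and for $BV$ are equivalent, by mollification.)
Let $Q_j(i)$ be the cube of level $j$ that contains node $i$.

\begin{lemma}
\label{lem:sum}
For $\theta\in\cT_d(C)$, the vector on the root with entries
$G_i=\sum_{j=0}^Ja_j(1\wedge w_{Q_j(i)}/a_j)^{5/8}$ satisfies
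$\|G\|_2^2\lesssim Ct$.
\end{lemma}

\begin{proof}
We first show that, for all $s>0$, with $j$ denoting the level of $Q$,
\begin{equation}
\label{eq:weak}
\sum_{Q:\,w_Q>s2^{-j}}2^{j(d-2)}\lesssim C/s .
\end{equation}
Let $\bar\theta$ be the average over the root. Let $g$ equal
$\theta_i-\bar\theta$ on the unit cell of node $i$ in $[0,2^J)^d$, and zero
elsewhere. Averaging along lines and using \eqref{eq:poincare}, the sum of
$|\theta_i-\bar\theta|$ over any face of the root is at most
$C+2^{-J}\sum_i|\theta_i-\bar\theta|\le3C/2$. Hence $|g|_{BV}\lesssim C$. Since
$W_Q\ge2^{j(d-1)}\omega_Q$, \eqref{eq:cddd} with $\gamma=1-2/d$ gives
\eqref{eq:weak} with $\omega_Q$ in place of $w_Q$.

When $d=2$, we must also count the cubes with $\nu_2(Q)>s$. The cubes with
$\nu(Q)>s$ form a tree. Its leaves are disjoint, so there are at most $C/s$ of
them. A cube with $\nu_2(Q)>s$ is a branching node of this tree, and there are
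no more branching nodes than leaves. This proves \eqref{eq:weak}.

For $m\ge0$, let $G^{(m)}_i=\sum_ja_j\1\{w_{Q_j(i)}>2^{-m-1}a_j\}$. This sum is
at most twice its largest term. So \eqref{eq:weak} with $s=2^{-m-1}t$ gives
$\|G^{(m)}\|_2^2\lesssim2^mCt$. Finally, $G\le\sum_m2^{-5m/8}G^{(m)}$, and so
$\|G\|_2\lesssim\sum_m2^{-m/8}\sqrt{Ct}$.
\end{proof}

\begin{lemma}
\label{lem:intervals}
Let $t\ge1$. Suppose that each cube $Q$ of active level $j$ is given a closed
interval $I_Q$, computed from the data, such that whenever $Q$ is flat,
\begin{align}
\label{eq:width}
\big\||I_Q|\wedge t\big\|_{L^2}&\lesssim a_j,\\
\label{eq:miss}
\|\dist(\bar\theta_Q,I_Q)\|_{L^2}&\lesssim a_j(1\wedge w_Q/a_j)^{5/8}+\delta_j,
\end{align}
where $\sum_j\delta_j\lesssim\sqrt{C/n}$. Then there is an estimator such that,
for all $\theta\in\cT_d(C)$,
\[
\E\|\htheta-\theta\|_2^2\lesssim Ct+n\,\E[X^2\1\{X>t\}] .
\]
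\end{lemma}

\begin{proof}
Let $\bar y,\bar\eps$ be averages over the root. If $t\ge C$, the constant
estimate $\bar y$ suffices, by \eqref{eq:poincare}. Let $t<C$.

Assign intervals to the remaining cubes as follows. Node $i$ gets
$[y_i-t,y_i+t]$. A cube of level $j\ge8$ with $2^{jd}>n/C$ gets the single
point $\{\bar y_Q\}$. This satisfies \eqref{eq:width} and \eqref{eq:miss} with
$\delta_j=2^{-jd/2}$, and these $\delta_j$ sum to $O(\sqrt{C/n})$. Every other
cube gets $\R$.

For node $i$, write $Q_j=Q_j(i)$. Start from $\bar y$, and project successively
onto $I_{Q_J},I_{Q_{J-1}},\ldots,I_{Q_0}$. Call the result $\tilde\theta_i$,
and let $\htheta_i$ be its projection onto $[\bar y-C,\bar y+C]$. Projection
$\Pi_I$ onto an interval satisfies
\begin{equation}
\label{eq:proj}
|\Pi_I(z)-\mu|\le\dist(\mu,I)+(|z-\mu|\wedge|I|).
\end{equation}
Let $k\le J$ be the largest level such that $Q_0,\ldots,Q_k$ are all flat. It
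is not random. Iterating \eqref{eq:proj} with $\mu=\bar\theta_{Q_j}$, and using
$|\bar\theta_{Q_{j-1}}-\bar\theta_{Q_j}|\le2^d\omega_{Q_j}$, we get
\[
|\tilde\theta_i-\theta_i|\le(|\eps_i|-t)_+
+\sum_{j=1}^k\big(\dist(\bar\theta_{Q_j},I_{Q_j})+2^d\omega_{Q_j}\big)+T,
\]
where $T=|\bar\eps|$ if $k=J$, and $T=|I_{Q_k}|\wedge2t$ otherwise. By
\eqref{eq:miss} and flatness, the sum has $L^2$ norm $O(G_i+\sqrt{C/n})$.

If $k=J$, then $\|T\|_{L^2}\lesssim n^{-1/2}\le\sqrt{C/n}$. If $k<J$, then
$Q_{k+1}$ is not flat. This implies $a_k\lesssim G_i$, and by
\eqref{eq:poincare} it also implies $t2^{k(d-2)}\le2^{d+3}C$. So either $k<8$
and $T\le2t\lesssim a_k$, or $I_{Q_k}$ satisfies \eqref{eq:width}. In both
cases $\|T\|_{L^2}\lesssim G_i$.

Each $\theta_i$ is within $C$ of the average of $\theta$ over the root. So
\eqref{eq:proj} gives
$|\htheta_i-\theta_i|\le|\bar\eps|+(|\tilde\theta_i-\theta_i|\wedge2C)$. Since
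$t<C$,
\[
\E\big((|\eps_i|-t)_+\wedge2C\big)^2\le4\,\E[X^2\1\{X>t\}] .
\]
Altogether,
$\E(\htheta_i-\theta_i)^2\lesssim G_i^2+C/n+\E[X^2\1\{X>t\}]$. Sum over $i$ and
apply Lemma~\ref{lem:sum}.
\end{proof}

\subsection{Clipped likelihood ratios}

Let $f$ be symmetric and unimodal, and write $f_v=f(\cdot-v)$. Fix $a>0$ and
$\lambda\ge1$. For $y>a/2$, let $r(y)=\log(f_a(y)/f(y))\ge0$, with
$r(y)=\infty$ where $f(y)=0$. Define $\psi_\lambda=r\wedge\lambda$ on
$(a/2,\infty)$, and $\psi_\lambda=0$ elsewhere. The reflection $y\mapsto a-y$
exchanges $f$ and $f_a$. Together with the inequalities $x\le e^x-1$ and
$x\le(1+x)(1-e^{-x})$ for $x\ge0$, this gives, with
$\Delta_\lambda=\Delta_\lambda(a)$,
\begin{equation}
\label{eq:delta}
\Delta_\lambda=\int(f_a-f)\psi_\lambda,
\qquad
\int f\psi_\lambda^2\le\int f\psi_\lambda(e^{\psi_\lambda}-1)\le\Delta_\lambda,
\qquad
\int f_a\psi_\lambda^2\le2\lambda\Delta_\lambda .
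\end{equation}
Let $h(v)=\|\sqrt{f_v}-\sqrt f\|_{L^2}$. On $[0,\infty)$ this function is
subadditive, by the triangle inequality. It is also nondecreasing, because the
level sets of $\sqrt f$ are centered intervals. From
$h(a)^2=2\int_{a/2}^\infty f_a(1-e^{-r/2})^2$ we obtain
\begin{equation}
\label{eq:hell}
\Delta_1\lesssim h(a)^2\le2\Delta_1 .
\end{equation}
Let $m_\lambda(v)=\int f_v\psi_\lambda$. We say that $z\in\R^K$ {\it passes the
$(a,\lambda)$ test} if
\[
\sum_{i=1}^K\psi_\rho(z_i)\ge K\big(m_\rho(0)+\Delta_\rho/4\big)
\qquad\text{for both }\rho\in\{1,\lambda\}.
\]

\begin{lemma}
\label{lem:test}
Let $f$ be symmetric and log-concave. Then the test is monotone: increasing any
coordinate of a passing vector gives a passing vector. Let $u\in\R^K$ be fixed,
and let the $\eps_i$ be i.i.d.\ with density $f$.
\begin{enumerate}
\item[(a)] If $K^{-1}\sum_i|u_i|\le a/16$, then $(u_i+2a+\eps_i)_i$ fails the
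test with probability at most $2\exp(-K\Delta_\lambda/(16\lambda))$.
\item[(b)] Let $\phi=(Ka^2)^{-1}\sum_iu_i^2\1\{|u_i|>a\}$. Then
$(u_i-a+\eps_i)_i$ passes the test with probability at most
$2\exp(-K\Delta_\lambda/32)+c\,\phi^{3/4}$, for a universal constant $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Log-concavity makes $r$, and hence $\psi_\rho$, nondecreasing. This gives
monotonicity.

(a) We may lower the means to $v_i=(u_i+2a)\wedge a$. The function $\psi_\rho$
is a mixture of indicators of half-lines $(b,\infty)$ with $b\ge a/2$. So, by
unimodality, $m_\rho$ is convex on $(-\infty,a/2]$. It is also nondecreasing,
with $m_\rho(a)-m_\rho(0)=\Delta_\rho$. For $u_i<-a$, it follows that
\[
m_\rho(v_i)\ge m_\rho(u_i)\ge m_\rho(0)-2\Delta_\rho|u_i|/a
\ge m_\rho(a)-3\Delta_\rho|u_i|/a .
\]
For $u_i\ge-a$ we have $v_i=a$. So the mean of $\sum_i\psi_\rho(v_i+\eps_i)$
exceeds the threshold of the test by at least $K\Delta_\rho/2$. The summands
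are nonnegative, with second moments at most $2\rho\Delta_\rho$ by
\eqref{eq:delta}. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
bounds the probability of falling below the threshold by
$\exp(-K\Delta_\rho/(16\rho))$. Finally, $\Delta_1\ge\Delta_\lambda/\lambda$.

(b) We may raise the means to $v_i=(u_i-a)_+$. Write $\P_v$ for the resulting
law. For $x\ge0$, comparing power series gives
$e^{x/4}\le1+x/4+x(e^x-1)/32$. By \eqref{eq:delta},
$\int fe^{\psi_\lambda/4}\le\exp(m_\lambda(0)/4+\Delta_\lambda/32)$. Hence
$\P_0(\text{pass})\le\exp(-K\Delta_\lambda/32)$.

Let $M=K\Delta_1$ and $S=\sum_ih(v_i)^2$. If $u_i>a$, then
$h(v_i)\le\lceil v_i/a\rceil h(a)\le(u_i/a)h(a)$. So $S\le2\phi M$, by
\eqref{eq:hell}. Squared Hellinger distance is subadditive over products, and
therefore
\begin{equation}
\label{eq:first}
\P_v(\text{pass})\le2\P_0(\text{pass})+2S\le2e^{-K\Delta_\lambda/32}+4\phi M .
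\end{equation}

When $M$ is large we use the statistic with $\rho=1$ instead. We may assume
that $\phi\le10^{-3}$. Expand
$f_v=\big(\sqrt f+(\sqrt{f_v}-\sqrt f)\big)^2$, and use $0\le\psi_1\le1$,
\eqref{eq:delta} and the Cauchy--Schwarz inequality. This gives
\[
\sum_i\big(m_1(v_i)-m_1(0)\big)\le S+2\sqrt{SM}\le M/8,
\qquad
\sum_i\int f_{v_i}\psi_1^2\le2M+2S\le3M .
\]
By Bernstein's inequality, $\P_v(\text{pass})\le e^{-c'M}$ for a universal
$c'>0$. Combine this with \eqref{eq:first}, and note that
$(4\phi M)\wedge e^{-c'M}\le(4\phi M)^{3/4}e^{-c'M/4}\le c\,\phi^{3/4}$.
\end{proof}

\subsection{Product priors}

Here $R$ stands for either $R_Z$ or $R_f$.

\begin{lemma}
\label{lem:product}
Take $N$ disjoint sets of nodes, and set $\theta=0$ outside them. On each set,
independently, draw the signal, and in the envelope model also a permitted
error law. Suppose that each piece of the signal, extended by zero, has TV at
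most $C/2$, and that the expected TVs of the pieces sum to at most $C/4$. If
the Bayes risk for estimating each piece from its own data is at least $\rho$,
then $nR\ge N\rho/2$.
\end{lemma}

\begin{proof}
Let $A_b$ be the event that the TVs of the pieces other than the $b$th sum to
at most $C/2$. It has probability at least $1/2$, it is independent of the
$b$th piece and its data, and it implies $\theta\in\cT_d(C)$. The maximal
expected squared error of any estimator is thus at least
$\sum_b\E[\1_{A_b}\|\htheta_b-\theta_b\|_2^2]$. Conditioning on everything
outside the $b$th set shows that each term is at least $\rho/2$.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $(a,K)$ be affordable with $aK^{1/d}\ge2^d$, and let
$b=\lfloor K^{1/d}\rfloor$. Suppose that the model permits laws $P_0,P_1$ for
the data on $b^d$ nodes, with constant signals $0$ and $a$ respectively, such
that
\[
P_1\big(dP_1/dP_0\le e^{L_K}\big)\ge1/2 .
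\]
Then $nR\gtrsim CaK^{1/d}$. In the density model, the displayed condition holds
whenever $16K\Delta_{L_K}(a)\le L_K$.
\end{lemma}

\begin{proof}
The grid contains $N\ge n/(2b)^d$ disjoint cubes of side $b$. Raising one of
them to height $a$ costs at most $v=2dab^{d-1}\le C/2$ in TV. Raise each
independently with probability $p=C/(4Nv)$. Since $bK^{1/d}\le K$,
\[
p\le\frac{2^dCb}{8dna}\le\frac{CK}{16n},
\qquad\text{while}\qquad
e^{L_K}\le\frac{4n}{CK}.
\]
So $pe^{L_K}\le1/4\le1-p$. The Bayes risk on a cube is therefore at least
\[
\frac{a^2b^d}{2}\int\big((1-p)\,dP_0\big)\wedge\big(p\,dP_1\big)
\ge\frac{a^2b^dp}{4}.
\]
Lemma~\ref{lem:product} gives $nR\ge Cab/(64d)$, and $b\ge K^{1/d}/2$.

For the last claim, let $\lambda=L_K$ and $\xi=\log(f(\eps)/f(\eps+a))$. Under
$P_1$, the log-likelihood ratio is a sum of $b^d\le K$ independent copies of
$\xi$. By \eqref{eq:delta},
\[
\P(\xi>\lambda)\le2\Delta_\lambda/\lambda,\qquad
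\E[\xi]_\lambda=\Delta_\lambda,\qquad
\E[\xi]_\lambda^2\le3\lambda\Delta_\lambda .
\]
Some copy exceeds $\lambda$ with probability at most $1/8$. If none does, the
sum is at most the sum of the clipped copies. By Chebyshev's inequality, the
latter exceeds $\lambda$ with probability at most $(3/16)/(15/16)^2<1/4$.
\end{proof}

\end{document}
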